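\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Pj}{\mathsf{P}}
\newcommand{\hd}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\pf}{\par\smallskip\noindent\textit{Proof:}\ }

\title{\textbf{Reduced-Dimensional Reinforcement Learning of the Optimal Slow-Subspace Gain with Exponential Accuracy}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study model-free linear quadratic control of singularly perturbed systems with stable fast dynamics, when the slow state is the only state that is measured and penalized. The reinforcement learning design of Mukherjee, Bai and Chakrabortty learns the gain of the reduced model up to $O(\eps)$. We give an off-policy iteration with the same measurements and the same static feedback structure, whose size does not depend on the number of fast states. Its target is the gain that is exactly optimal for the full plant on its slow subspace. Given a stabilizing initial gain, a rank condition, and small enough $\eps$ and measurement error $\delta$, all iterates stabilize the plant and converge. The final gain error is $O(\eps^{q+1}+\delta)$ if the probing signal vanishes to order $q\ge1$ at the ends of the data windows. It is $O(\eps e^{-d/\eps}+\delta)$ if the probing pauses for a time $d$ before those ends. In both cases, if $\delta=O(\eps^2)$, the excess cost over the full-state optimum is $\eps^3\Lambda+O(\eps^4)$ with an explicit quadratic form $\Lambda$, and no static gain has a smaller worst-case leading term. We also prove two lower bounds on a class of plants with one slow state and arbitrarily many fast states. If $\delta>0$, no causal controller improves the worst-case order $\eps^3$. If $0<\delta\le e^{-h/\eps}$, the minimax gain error from bounded-input runs of length $h$ started at rest is $e^{-(h+o(1))/\eps}$, and our algorithm attains every exponent below $h$.
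\end{abstract}

\section{Introduction}

Off-policy reinforcement learning (RL) solves the linear quadratic regulator (LQR) problem from measured trajectories by running the iteration of \citet{kleinman} on data \citep{jiang}. Its regressions grow quadratically with the state dimension. For plants with two time scales, \citet{mbc} proposed to run this iteration on the slow state alone. Their main sub-optimality result (Theorem~2 there) states that the learned value matrix, gain and cost are within $O(\eps)$ of those of the reduced model, where $\eps$ is the singular perturbation (SP) parameter. Their Theorem~3 shows that the iterates remain stabilizing when the state weight is large enough. In that design the fast dynamics act as an unmodeled error in the regression. The purpose of this paper is to remove almost all of this error without measuring the fast states, estimating them, or knowing their number.

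Our contributions are the following. They assume stable fast dynamics and small $\eps$. The guarantees for the algorithm also assume a stabilizing initial gain, a rank condition, and a small measurement error $\delta$.
\begin{enumerate}
\item We give a policy iteration that needs $r+m$ data windows and solves linear systems with $r(r+m)$ unknowns, where $r$ and $m$ are the numbers of slow states and inputs. It learns the gain $K^\circ$ that is exactly optimal for the \emph{full} plant on its slow subspace. With suitably windowed sinusoids as the probing signal, the error is $O(\eps^{q+1}+\delta)$ for any prescribed $q$. With pauses of length $d$ it is $O(\eps e^{-d/\eps}+\delta)$. The constants do not depend on the number of fast states (Theorem~1 and Corollary~1).
\item With either signal and $\delta=O(\eps^2)$, the learned controller loses $\eps^3\Lambda(x_0)+O(\eps^4)$ against the full-state LQR. With pauses and exact measurements, the loss that remains after any fixed positive time is exponentially small. The earlier design can lose order $\eps^2$ (Section~5).
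\item The leading term $\eps^3\Lambda$ is optimal in the worst case among static gains, for every plant (Theorem~2). On a class with one slow state and any $\delta>0$, the order $\eps^3$ is optimal among all causal controllers. On that class we also find the exact minimax exponent of the gain error for runs started at rest (Theorem~3).
\end{enumerate}
These results concern the state-feedback problem of \citet{mbc}. We do not treat its observer-based or decentralized variants.

Several earlier results are close to ours. When the model is known, the composite controller of \citet{chow} is $O(\eps^2)$ near-optimal. Exact slow-fast decompositions give approximations of any order \citep{su,fridman}. Choosing an output feedback that retains an invariant subspace of the optimal closed loop is the idea of projective control \citep{hopkins}, and $K^\circ$ is a gain of this type. Thus Lemmas~1 and~2 below are classical in substance \citep[see also][]{kko}. We prove them because we need constants that are uniform in the dimension.

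When the model is unknown, \citet{pang} showed that policy iteration tolerates small errors for any positive definite weights. That result bounds the effect of the neglected dynamics but does not cancel it. The exact full-order LQR can be learned if the fast states are also measured \citep{zhao}. It can also be learned from outputs through filters whose order is that of the plant \citep{rizvi}. Even after the recent reduction of \citet{chen}, the filtered vector has $n(m+1)$ components for a plant of order $n$, and the controller is dynamic. To our knowledge, no earlier method obtains the rates above from slow-state data with a computation whose size is independent of $n$. Our algorithm borrows the idea of representing a closed loop by a combination of recorded trajectories \citep{depersis}. It also uses Sylvester equations that are solved from data, as in \citet{lopez} and \citet{mao}. The new element is an exponential weighting that confines the influence of the fast states to the endpoints of the data windows, where the probing signal can suppress it.

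Section~2 formulates the problem. Section~3 presents the design and its analysis, and Section~4 the lower bounds. Section~5 works out an example and Section~6 concludes. The longer proofs are in the Appendix.

\medskip\noindent\textbf{Notations:} $|\cdot|$ is the Euclidean norm, $\norm{\cdot}$ is the induced matrix norm, and $|u|_R^2=u^\top Ru$. $[X;Y]$ stacks $X$ above $Y$, $\operatorname{spec}$ is the spectrum, and $[f]_0^h=f(h)-f(0)$. Positive constants $C,c$, and those implied by $O(\cdot)$ and ``small'', depend only on $M,\bar A,\bar B,Q,R$ and the experiment defined below. They never depend on $\eps$, $\delta$, $n$ or the particular plant.

\section{Problem Formulation}

The plant is
\begin{subequations}\label{plant}
\begin{align}
\dot y&=A_{11}y+A_{12}z+B_1u,\\
\eps\dot z&=A_{21}y+A_{22}z+B_2u,
\end{align}
\end{subequations}
with slow state $y\in\R^r$, fast state $z\in\R^{n-r}$ and input $u\in\R^m$. We also write it as $\dot x=Ax+Bu$, where $x=[y;z]$ and $y=Tx$. The reduced model has the matrices $A_s=A_{11}-A_{12}A_{22}^{-1}A_{21}$ and $B_s=B_1-A_{12}A_{22}^{-1}B_2$. Fix $M\ge1$ and a stabilizable pair $(\bar A,\bar B)$.

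\hd{Assumption 1:} The plant belongs to the class $\mathcal S_\eps$ of systems \eqref{plant}, of any order $n$, in which $A_{11},A_{12},A_{21},B_1,B_2$ have norm at most $M$ and
\[
\norm{e^{A_{22}\tau}}\le Me^{-\tau}\quad(\tau\ge0),\qquad \norm{[A_s-\bar A,\ B_s-\bar B]}\le M\eps .
\]

This covers every fixed plant with $A_{22}$ Hurwitz and $(A_s,B_s)$ stabilizable. Indeed, choose $\alpha>0$ with $A_{22}+\alpha I$ Hurwitz, divide the fast equation by $\alpha$, and rename $\eps/\alpha$ as $\eps$. The learner knows none of the plant matrices, nor $\bar A$, $\bar B$, $M$, $n$ or $\eps$.

Given $Q\succ0$ and $R\succ0$, the cost is
\[
J(x_0;u)=\int_0^\infty(y^\top Qy+u^\top Ru)\,dt .
\]
Let $J^*(x_0)$ be its infimum over all inputs, which is the value of the full-state LQR. The \emph{loss} of a gain $K\in\R^{m\times r}$ is
\[
\Loss_K(x_0)=J(x_0;-Ky)-J^*(x_0).
\]

\subsection{Problem Statement for Slow-State Feedback RL}

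An \emph{experiment} consists of finitely many runs of finite length. Each run starts at time $0$ from a given $y(0)$ and an unknown $z(0)$ with $|z(0)|\le M$. A run starts \emph{at rest} if $x(0)=0$. The measurement $\tilde y$ is a measurable signal with $|\tilde y(t)-y(t)|\le\delta$, where $\delta=0$ is allowed. The input is
\begin{equation}\label{behav}
u=-K_0\tilde y+v,
\end{equation}
where $\bar A-\bar BK_0$ is Hurwitz and the probing signal $v$ is bounded and measurable. From the runs we select $\ell$ non-overlapping windows $[t_j,t_j+h]$, which may share endpoints. The lengths of the runs, $y(0)$, $K_0$, $v$ and the windows do not depend on $\eps$.

\hd{P1.} From the records of $\tilde y$ and $u$ in the windows, learn a gain $K$ such that $u=-Ky$ stabilizes \eqref{plant} and has the least possible loss, by a computation whose size depends only on $r$, $m$ and $\ell$.

\section{Reduced-Dimensional RL on the Slow Subspace}

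Let $\bar P$ and $\bar K=R^{-1}\bar B^\top\bar P$ solve the LQR problem for $(\bar A,\bar B,Q,R)$, and put $\bar F=\bar A-\bar B\bar K$. If $\bar A-\bar BK$ is Hurwitz, define $\mathcal N(K)=R^{-1}\bar B^\top S$, where
\begin{equation}\label{klein}
(\bar A-\bar BK)^\top S+S(\bar A-\bar BK)+Q+K^\top RK=0 .
\end{equation}
We use the theorem of \citet{kleinman}: for $\bar K_0=K_0$ and $\bar K_{k+1}=\mathcal N(\bar K_k)$, every $\bar F_k=\bar A-\bar B\bar K_k$ is Hurwitz, and $\bar K_k\to\bar K$.

The first lemma separates the time scales of a closed loop.

\hd{Lemma 1:} \textit{Let $K$ range over a fixed compact set on which $\bar A-\bar BK$ is Hurwitz; constants may depend on this set. For small $\eps$, the equations
\begin{equation}\label{inv}
F=A_{11}-B_1K+A_{12}L,\qquad \eps LF=A_{21}-B_2K+A_{22}L
\end{equation}
have exactly one solution $(F_K,L_K)$ with $\norm{L_K+A_{22}^{-1}(A_{21}-B_2K)}\le1$. This norm is $O(\eps)$, and $F_K=\bar A-\bar BK+O(\eps)$. Under $u=-Ky+v$, the variable $\eta=z-L_Ky$ and the matrix $\Gamma_K=A_{22}/\eps-L_KA_{12}$ satisfy
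\begin{gather}
\dot y=F_Ky+A_{12}\eta+B_1v,\qquad \dot\eta=\Gamma_K\eta+\eps^{-1}(B_2-\eps L_KB_1)v,\label{tri}\\
\norm{e^{F_Kt}}\le Ce^{-ct},\qquad \norm{e^{\Gamma_Kt}}\le Me^{(C-1/\eps)t}\le Me^{-t/(2\eps)}.\label{decay}
\end{gather}
Hence $K$ stabilizes \eqref{plant}, $|x(t)|\le Ce^{-ct}|x(0)|+C\sup|v|$, and the impulse response from $v$ to $y$ is bounded by $Ce^{-ct}$.}

\medskip The second lemma identifies the gain that we want to learn.

\hd{Lemma 2:} \textit{For small $\eps$ there are a gain $K^\circ=\bar K+O(\eps)$ and a matrix $\Pi=[\Pi_1;\eps\Pi_2]\in\R^{n\times r}$, with $\norm{\Pi_1},\norm{\Pi_2}\le C$, that have the following properties. Put $F^\circ=F_{K^\circ}$ and $L^\circ=L_{K^\circ}$. Along every trajectory of \eqref{plant},
\begin{equation}\label{adj}
\frac{d}{dt}\big(x^\top\Pi e^{F^\circ t}\big)=(u^\top RK^\circ-y^\top Q)\,e^{F^\circ t}.
\end{equation}
For $x_0$ in the slow subspace $\mathcal M=\{z=L^\circ y\}$, the feedback $u=-K^\circ y$ is optimal among all inputs. There $J^*(x_0)=y_0^\top P^\circ y_0$, where $P^\circ=\bar P+O(\eps)$ solves $F^{\circ\top}P^\circ+P^\circ F^\circ+Q+K^{\circ\top}RK^\circ=0$.}
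\pf Both lemmas are proved in Appendix A.

\medskip
The usual Bellman equation is quadratic in the recorded state, and the fast states enter it throughout each window. Identity \eqref{adj} is linear in the recorded trajectory, and its right side contains only $y$ and $u$. After integration over a window, $z$ appears only at the two endpoints. If the probing signal has died out there, then $z$ is very nearly equal to $L_{K_0}y$, and its contribution can be absorbed in an unknown $r\times r$ matrix. This gives Step~2(b) of Algorithm~1. Step~2(a) uses the same effect to learn the closed-loop slow matrix, which \eqref{adj} requires.

\begin{algorithm}[t]
\small
\caption{RL with exponentially weighted windows}
\textbf{Input:} $Q$, $R$, $K_0$, and the records of $\tilde y$ and $u$.\\
\textbf{Step 1 - Data storage:} For $t\in[0,h]$, let $Y(t)\in\R^{r\times\ell}$ and $U(t)\in\R^{m\times\ell}$ have the $j$th columns $\tilde y(t_j+t)$ and $u(t_j+t)$. Put $W=[Y;U]$.\\
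\textbf{Step 2 - Controller update:} Set $F_{-1}=0$. For $k=0,1,\dots$, with $Q_k=Q+K_k^\top RK_k$:\\
(a) Find the solution $G_k\in\R^{\ell\times r}$ of least Frobenius norm of the first equation below, and update $F$:
\begin{equation}\label{stepa}
\int_0^hW(t)G_ke^{-F_{k-1}t}dt=\begin{bmatrix}I\\-K_k\end{bmatrix},\qquad
F_k=F_{k-1}+\big[Y(t)G_ke^{-F_{k-1}t}\big]_0^h .
\end{equation}
(b) Solve for $S_k\in\R^{r\times r}$ and $K_{k+1}\in\R^{m\times r}$ by least squares:
\begin{equation}\label{stepb}
\big[Y(t)^\top S_ke^{F_kt}\big]_0^h-\int_0^h(U+K_kY)^\top RK_{k+1}e^{F_kt}dt=-\int_0^hY^\top Q_ke^{F_kt}dt .
\end{equation}
(c) Solve $F_k^\top P_k+P_kF_k+Q_k=0$ for $P_k$.\\
\textbf{Step 3 - Applying control:} When the iterates have settled, use $u=-K_ky$.
\end{algorithm}

To state the rank condition, let $\bar W=[\bar Y;\bar U]$ be the \emph{ideal data}. These are the data that the same experiment produces with $\delta=0$ on the model $\dot y=\bar Ay+\bar Bu$. Let
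\[
\Sigma=\{0\}\cup\pm\operatorname{spec}\bar F\cup\bigcup_{k\ge0}\pm\operatorname{spec}\bar F_k .
\]
This set is countable, and it is compact because $\bar F_k\to\bar F$.

\hd{Assumption 2:} The matrix $\int_0^he^{\lambda t}\bar W(t)\,dt$ has rank $r+m$ for every $\lambda\in\Sigma$.

\medskip The designer does not have to know $\Sigma$, because the condition is generic.

\hd{Lemma 3:} \textit{Let $(\bar A,\bar B)$ be controllable and $\ell\ge r+m$. Let $v=\chi\psi$, where $\chi$ is a fixed continuous scalar function that does not vanish identically on any window. Then Assumption~2 holds for an open dense set of continuous $\R^m$-valued functions $\psi$ on the runs, in the supremum norm.}
\pf See Appendix B.

\subsection{Sub-optimality and Stability Analysis}

We first compute the loss of a static gain. Define the quadratic form
\begin{equation}\label{Lam}
\Lambda(x_0)=\int_0^\infty\big|\bar KA_{12}A_{22}^{-1}e^{A_{22}\tau}\bar\eta_0\big|_R^2\,d\tau,\qquad
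\bar\eta_0=z_0+A_{22}^{-1}(A_{21}-B_2\bar K)y_0 .
\end{equation}

\hd{Proposition 1:} \textit{Let Assumption~1 hold, let $\eps$ be small, and put $\kappa=\norm{K-K^\circ}$. If $\kappa$ is small, then
\begin{equation}\label{two}
-C\eps^2(\eps^2+\kappa)|x_0|^2\le\Loss_K(x_0)-\eps^3\Lambda(x_0)\le C(\eps^2+\kappa)^2|x_0|^2,
\end{equation}
and along the closed-loop trajectory from $x_0$,
\begin{equation}\label{togo}
\Loss_K(x(t))\le C\eps^3e^{-t/\eps}|z_0-L^\circ y_0|^2+C\kappa^2|x_0|^2 .
\end{equation}
For every $K$, with no restriction on $\kappa$,
\begin{equation}\label{coer}
\sup_{x_0\in\mathcal M,\ |x_0|\le1}\Loss_K(x_0)\ge\frac{c\,\kappa^2}{(1+\kappa)^2}.
\end{equation}}
\pf See Appendix C.

\medskip
The accuracy of the learned gain depends on how strongly the fast states are excited at the ends of the windows. We measure this by
\begin{equation}\label{omega}
\omega=\max_t\Big\{e^{-t/\eps}|x(0)|+\frac1\eps\int_0^te^{-(t-s)/\eps}|v(s)|\,ds\Big\}.
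\end{equation}
Here $t$ ranges over the endpoints of the windows, and $x(0)$ and $v$ belong to the corresponding run. We always have $\omega\le C$. The main result is the following.

\hd{Theorem 1:} \textit{Let Assumptions~1 and~2 hold, and put $\Delta=\eps\omega+\delta$. There are $\eps^*,C>0$, independent of $n$ and of the plant in $\mathcal S_\eps$, such that the following hold whenever $\eps+\delta\le\eps^*$.
\begin{enumerate}
\item[(a)] Algorithm~1 is well defined, and $(K_k,P_k)$ converges to a limit $(K_\infty,P_\infty)$. Every $K_k$, and $K_\infty$, stabilizes \eqref{plant}.
\item[(b)] For all $k\ge0$,
\[
\norm{K_k-K^\circ}+\norm{P_k-P^\circ}\le C\,(2^{-k}+\Delta).
\]
\item[(c)] For all $x_0$, and along the closed-loop trajectory $x(t)$ under $u=-K_\infty y$,
\begin{align*}
\big|\Loss_{K_\infty}(x_0)-\eps^3\Lambda(x_0)\big|&\le C(\eps^2+\Delta)^2|x_0|^2,\\
\Loss_{K_\infty}(x(t))&\le C\eps^3e^{-t/\eps}|z_0-L^\circ y_0|^2+C\Delta^2|x_0|^2 .
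\end{align*}
\end{enumerate}}
\pf See Appendix D.

\hd{Corollary 1:} \textit{In Theorem~1, suppose that a window begins at time $0$ only in a run that starts at rest.
\begin{enumerate}
\item[(i)] If $q\ge1$ and $|v(s)|\le C(t-s)^q$ for every window endpoint $t$ and all $s\in[0,t]$, then
\[
\norm{K_\infty-K^\circ}+\norm{P_\infty-P^\circ}=O(\eps^{q+1}+\delta).
\]
\item[(ii)] If $d>0$, and every window endpoint $t>0$ satisfies $t\ge d$ and $v=0$ on $[t-d,t]$, then
\[
\norm{K_\infty-K^\circ}+\norm{P_\infty-P^\circ}=O(\eps e^{-d/\eps}+\delta).
\]
\end{enumerate}
In both cases, $\delta=O(\eps^2)$ gives $\Loss_{K_\infty}(x_0)=\eps^3\Lambda(x_0)+O(\eps^4|x_0|^2)$. In case (ii) with $\delta=0$, the loss on $\mathcal M$ is $O(\eps^2e^{-2d/\eps}|x_0|^2)$.}
\pf The integral term in \eqref{omega} is $O(\eps^q)$ in case (i) and $O(e^{-d/\eps})$ in case (ii). The other term obeys the same bounds. Now apply Theorem~1. \qed

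\hd{Remark 1: (Choice of probing signal)} One run suffices. Take the windows $[jh,(j+1)h]$ for $j=1,\dots,r+m$. For case (i), let $\chi(t)=\sin^q(\pi t/h)$ with an integer $q$, and let $\psi$ be a trigonometric polynomial. Then $v$ is a sum of sinusoids. For case (ii), take $d<h$ and let $\chi$ vanish during the last $d$ time units before each multiple of $h$. When $(\bar A,\bar B)$ is controllable, Lemma~3 shows that both choices are compatible with Assumption~2. Neither requires knowledge of $\eps$.

\hd{Remark 2: (Comparison and cost)} For an arbitrary probing signal that satisfies Assumption~2, and $\delta=0$, Theorem~1 and Lemma~2 give $K_\infty=\bar K+O(\eps)$ and $P_\infty=\bar P+O(\eps)$. These are the estimates of \citet{mbc}, and here no lower bound on $Q$ is needed. With $\ell=r+m$, each of \eqref{stepa} and \eqref{stepb} is a square system in $r(r+m)$ unknowns, against $r(r+1)/2+rm$ unknowns in the earlier design. The additional cost is that the windows must be stored and the integrals recomputed at each iteration. The measurement error is not amplified as $\eps\to0$.

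\section{Limits of Slow-State Feedback and Learning}

We first show that no other static gain improves the leading term of the loss.

\hd{Theorem 2:} \textit{For small $\eps$, every plant in $\mathcal S_\eps$, and every $K\in\R^{m\times r}$,
\[
\sup_{|x_0|\le1}\Loss_K(x_0)\ge\eps^3\max_{|x_0|\le1}\Lambda(x_0)-C\eps^{7/2}.
\]
The form $\Lambda$ vanishes identically if and only if $\bar KA_{12}=0$.}
\pf We may assume that the left side is at most $\eps^3\max\Lambda\le C\eps^3$. Then \eqref{coer} gives $\kappa\le C\eps^{3/2}$, and the lower bound in \eqref{two} proves the inequality. If $\Lambda\equiv0$, the integrand in \eqref{Lam} vanishes at $\tau=0$ for every $z_0$, so $\bar KA_{12}=0$. The converse is clear. \qed

\medskip
The next result allows arbitrary controllers and arbitrary learning methods. Both are taken to be deterministic.

\hd{Theorem 3:} \textit{Consider $\mathcal S_\eps$ with $r=m=1$, $\bar A=0$ and $\bar B=Q=R=M=1$. Fix $h>0$. There is $c>0$ such that (a) and (b) hold for all small $\eps$ and every $\delta>0$.
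\begin{enumerate}
\item[(a)] There is a plant in $\mathcal S_\eps$ on which every causal controller driven by $\tilde y$, even one designed with knowledge of the plant, has $J-J^*\ge c\eps^3$ for some $|x_0|\le1$ and some measurement error bounded by $\delta$.
\item[(b)] Consider any learning method that uses any number of runs from rest, each of length at most $h$, with adaptively chosen inputs $|u|\le1$. For some plant in $\mathcal S_\eps$ and some measurement error bounded by $\delta$, its output satisfies $|K-K^\circ|\ge ce^{-h/\eps}$.
\item[(c)] For each $d\in(0,h)$, Algorithm~1 with two such runs achieves $|K_\infty-K^\circ|\le C_d(e^{-d/\eps}+\delta)$ on all of $\mathcal S_\eps$, provided $\eps+\delta$ is small enough, depending on $d$.
\end{enumerate}
Consequently, if $0<\delta\le e^{-h/\eps}$, the minimax error in the setting of (b) is $e^{-(h+o(1))/\eps}$ as $\eps\to0$.}
\pf See Appendix E.

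\medskip
The orders of the plants used in (a) and (b) depend on $\eps$ and $\delta$. These bounds therefore do not conflict with exact learning from noise-free data when the order of the plant is known.

\section{Illustrative Example}

Consider an integrator with a fast actuator,
\[
\dot y=z,\qquad \eps\dot z=-z+u,\qquad Q=R=1 .
\]
Here $\bar K=1$, and \eqref{Lam} gives $\Lambda(x_0)=\frac12(y_0+z_0)^2$. With $\gamma=\sqrt{1+2\eps}$, the Lyapunov and Riccati equations give, for $K>0$,
\[
J(x_0;-Ky)=\frac{1+K^2}{2K}\big[(y_0+\eps z_0)^2+\eps Ky_0^2\big],\qquad
J^*(x_0)=\gamma y_0^2+2\eps y_0z_0+\eps(\gamma-1)z_0^2 .
\]
The optimal closed loop has the characteristic polynomial $\eps s^2+\gamma s+1$. Its slow root is $-\mu$, where $\mu=(\sqrt{1+2\eps}-\sqrt{1-2\eps})/(2\eps)$. Hence $K^\circ=\mu(1-\eps\mu)=1-\eps+O(\eps^2)$.

Now apply the design of \citet{mbc} with the exploration input $u=\cos t$, along the trajectory $y=(\sin t-\eps\cos t)/(1+\eps^2)$. These data satisfy $\dot y=\eps y+u$ exactly. For sampling intervals that meet its rank condition, that design therefore performs Kleinman's iteration for this first-order system. From any $K_0>\eps$ it converges to $\eps+\sqrt{1+\eps^2}$. Substituting the gains in the formulas above gives Table~1. The last row agrees with Corollary~1.

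\begin{table}[h]
\centering
\caption{Gains and losses for $|x_0|\le1$ and exact measurements}
\begin{tabular}{|l|l|l|}
\hline
Design & $K-K^\circ$ & $\Loss_K(x_0)$\\ \hline
\citet{mbc}, $u=\cos t$ & $2\eps+O(\eps^2)$ & $2\eps^2y_0^2+O(\eps^3)$\\
Exact reduced-model gain $\bar K$ & $\eps+O(\eps^2)$ & $\frac12\eps^2y_0^2+O(\eps^3)$\\
Algorithm 1, pauses of length $d$ & $O(\eps e^{-d/\eps})$ & $\frac12\eps^3(y_0+z_0)^2+O(\eps^4)$\\ \hline
\end{tabular}
\end{table}

Thus a sharper analysis of the earlier algorithm could not give our rates. Nor could exact knowledge of the reduced-model gain.

\section{Conclusion}

A first-order gain error is not an inherent cost of learning in reduced dimensions. With stable fast dynamics, exponentially weighted windows and pauses in the probing signal allow the optimal slow-subspace gain to be learned up to an exponentially small term and the measurement error. With accurate measurements, the remaining loss is of order $\eps^3$ and comes from the initial boundary layer. No static slow-state gain reduces its worst-case leading term.

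\appendix

\section{Proofs of Lemmas 1 and 2}

\textit{Proof of Lemma 1.} Since $A_{22}^{-1}=-\int_0^\infty e^{A_{22}\tau}d\tau$, we have $\norm{A_{22}^{-1}}\le M$. Eliminating $F$ from \eqref{inv} gives
\[
L=-A_{22}^{-1}(A_{21}-B_2K)+\eps A_{22}^{-1}L(A_{11}-B_1K+A_{12}L).
\]
On the closed unit ball around the first term, the second term has size and Lipschitz constant $O(\eps)$. The contraction principle gives $L_K$, and then $F_K=A_s-B_sK+O(\eps)=\bar A-\bar BK+O(\eps)$. Substitution gives \eqref{tri}. For small $\eps$, the matrices $F_K$ lie in a fixed compact set of Hurwitz matrices, which gives the first bound in \eqref{decay}. The second follows from variation of constants and Gronwall's inequality, because $\norm{L_KA_{12}}\le C$. The remaining claims follow by integrating \eqref{tri} and using $\int_0^\infty\eps^{-1}\norm{e^{\Gamma_Kt}}dt\le2M$. \qed

\medskip\noindent\textit{The space of trajectories.} Let $\mathcal H$ be the space of square integrable signals $w=(y,u)$ on $[0,\infty)$, with the inner product $\langle w,w'\rangle=\int_0^\infty(y^\top Qy'+u^\top Ru')dt$ and the norm $\norm{\cdot}_{\mathcal H}$. Let $\mathcal V\subset\mathcal H$ consist of the trajectories of \eqref{plant} with $x(0)=0$. It is a closed subspace, since $u\mapsto y$ is continuous in $L^2$ on every finite interval. Let $\Pj$ be the orthogonal projection onto $\mathcal V$.

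If $w\in\mathcal H$ is a trajectory from $x_0$, then the finite-cost trajectories from $x_0$ form the set $w+\mathcal V$. So the optimal one is $w^*=w-\Pj w$, and
\begin{equation}\label{proj}
\norm{w}_{\mathcal H}^2-J^*(x_0)=\norm{\Pj w}_{\mathcal H}^2=\norm{w-w^*}_{\mathcal H}^2 .
\end{equation}
For $w\in\mathcal V$, Young's convolution inequality applied to the fast equation gives $\norm z_{L^2}\le C\norm w_{\mathcal H}$. Hence $\norm{\dot y}_{L^2}\le C\norm w_{\mathcal H}$, and
\begin{equation}\label{sqrt}
|y(t)|\le C\sqrt t\,\norm w_{\mathcal H}\qquad(w\in\mathcal V).
\end{equation}
Also $x,\dot x\in L^2$, so $x(t)\to0$.

\medskip\noindent\textit{Proof of Lemma 2.} For $(F,K,\Pi_1)$ in the unit ball around $(\bar F,\bar K,\bar P)$ and small $\eps$, define
\begin{equation}\label{LP}
L=\int_0^\infty e^{A_{22}\tau}(A_{21}-B_2K)e^{-\eps F\tau}d\tau,\qquad
\Pi_2=\int_0^\infty e^{A_{22}^\top\tau}A_{12}^\top\Pi_1e^{\eps F\tau}d\tau .
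\end{equation}
Integrating the derivatives of the integrands shows that $L$ satisfies the second equation in \eqref{inv}, and that
\begin{equation}\label{pi2}
A_{12}^\top\Pi_1+A_{22}^\top\Pi_2+\eps\Pi_2F=0 .
\end{equation}
The matrices $e^{\pm\eps F\tau}-I$ and their derivatives in $F$ are bounded by $C\eps\tau e^{C\eps\tau}$. Therefore
\[
L=-A_{22}^{-1}(A_{21}-B_2K)+O(\eps),\qquad \Pi_2=-(A_{22}^{-1})^\top A_{12}^\top\Pi_1+O(\eps),
\]
in the $C^1$ norm on the ball. We solve
\begin{equation}\label{sys}
F=A_{11}-B_1K+A_{12}L,\quad RK=B_1^\top\Pi_1+B_2^\top\Pi_2,\quad A_{11}^\top\Pi_1+A_{21}^\top\Pi_2+\Pi_1F+Q=0 .
\end{equation}
This system is an $O(\eps)$ perturbation, in $C^1$, of the fixed system
\[
F=\bar A-\bar BK,\qquad RK=\bar B^\top\Pi_1,\qquad \bar A^\top\Pi_1+\Pi_1F+Q=0,
\]
which $(\bar F,\bar K,\bar P)$ solves. An element $(F',K',\Pi')$ of the kernel of its Jacobian at that point has $K'=R^{-1}\bar B^\top\Pi'$ and $F'=-\bar BK'$. It follows that $\bar F^\top\Pi'+\Pi'\bar F=0$, so the element is zero. Newton's map with this fixed Jacobian is thus a contraction for \eqref{sys} on a small fixed ball. It gives a unique solution $(F^\circ,K^\circ,\Pi_1)$ in that ball, within $O(\eps)$ of its center. By the uniqueness in Lemma~1, $F^\circ=F_{K^\circ}$ and $L=L_{K^\circ}$.

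With $\Pi=[\Pi_1;\eps\Pi_2]$, equations \eqref{pi2} and \eqref{sys} say that $A^\top\Pi+\Pi F^\circ+T^\top Q=0$ and $B^\top\Pi=RK^\circ$. This proves \eqref{adj}. Integrating \eqref{adj} over $[0,\infty)$ along an element of $\mathcal V$ yields
\begin{equation}\label{orth}
\big(e^{F^\circ t}\xi,\,-K^\circ e^{F^\circ t}\xi\big)\perp\mathcal V\qquad\text{for all }\xi\in\R^r .
\end{equation}
These are the closed-loop trajectories in $\mathcal M$, so they are optimal by \eqref{proj}. Their cost is $\xi^\top P^\circ\xi$. Finally, $P^\circ=\bar P+O(\eps)$ because the solution of a Lyapunov equation is locally Lipschitz in its coefficients. \qed

\section{Proof of Lemma 3}

Fix $\lambda\in\Sigma$ and put $A_0=\bar A-\bar BK_0$. Replacing the rows $\bar U$ by $\bar U+K_0\bar Y$, which are the records of $v$, does not change the rank. Shift time so that a given window is $[0,h]$. Adding a complex-valued $\psi$ supported inside this window changes its column of the matrix in Assumption~2 by
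\[
\int_0^he^{\lambda t}\Big[\int_0^te^{A_0(t-s)}\bar B\chi(s)\psi(s)\,ds\,;\ \chi(t)\psi(t)\Big]dt .
\]
Suppose that a row vector $[\alpha^\top,\beta^\top]$ annihilates all these vectors. Then
\[
\int_0^{h-s}e^{\lambda t}\alpha^\top e^{A_0t}\bar B\,dt+\beta^\top=0
\]
for $s$ in an interval on which $\chi\neq0$. Differentiation shows that $\alpha^\top e^{A_0t}\bar B=0$ on an interval. Controllability gives $\alpha=0$, and then $\beta=0$. So the column can be changed by any vector in $\mathbb C^{r+m}$, without affecting earlier windows or other runs.

Treating $r+m$ windows in temporal order, we can make the corresponding square submatrix equal to the identity. Its determinant is a continuous polynomial in $\psi$ that is nonzero at some complex $\psi$. Hence it does not vanish identically on real $\psi$, and its zero set is closed and nowhere dense. Since $\Sigma$ is countable, Baire's theorem gives density. Since $\Sigma$ is compact and the matrix depends continuously on $(\lambda,\psi)$, Assumption~2 is an open condition. \qed

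\section{Proof of Proposition 1}

By homogeneity, assume $|x_0|\le1$. Let $w_K=(y_K,u_K)$ be the trajectory from $x_0$ under the gain $K$. Put $\eta_0=z_0-L^\circ y_0=\bar\eta_0+O(\eps)$ and $\Gamma=\Gamma_{K^\circ}$.

\medskip\noindent\textit{Step 1: The boundary layer under $K^\circ$.} By \eqref{tri}, we have $y_{K^\circ}(t)=e^{F^\circ t}\xi+y_f(t)$ for some $\xi$, where
\[
y_f(t)=-\int_t^\infty e^{F^\circ(t-s)}A_{12}e^{\Gamma s}\eta_0\,ds,\qquad |y_f(t)|\le C\eps e^{-t/(2\eps)}|\eta_0| .
\]
Put $u_f=-K^\circ y_f$ and $w_f=(y_f,u_f)$. By \eqref{orth}, $\Pj w_{K^\circ}=\Pj w_f$. So \eqref{proj} gives
\begin{equation}\label{l0}
\Loss_{K^\circ}(x_0)=\norm{\Pj w_f}_{\mathcal H}^2\le C\eps^3|\eta_0|^2 .
\end{equation}
Variation of constants gives $\norm{e^{\Gamma s}-e^{A_{22}s/\eps}}\le C\eps e^{-s/(2\eps)}$. Also $\norm{e^{F^\circ(t-s)}-I}\le C(s-t)e^{C(s-t)}$ for $s\ge t$. Therefore
\[
y_f(t)=\eps A_{12}A_{22}^{-1}e^{A_{22}t/\eps}\bar\eta_0+O\big(\eps^2e^{-t/(2\eps)}\big),
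\]
and hence $\norm{(0,u_f)}_{\mathcal H}^2=\eps^3\Lambda(x_0)+O(\eps^4)$.

\medskip\noindent\textit{Step 2: The projection.} For a unit vector $w\in\mathcal V$, \eqref{sqrt} gives
\[
|\langle(y_f,0),w\rangle|\le C\int_0^\infty\eps e^{-t/(2\eps)}\sqrt t\,dt\le C\eps^{5/2}.
\]
Thus $\norm{\Pj(y_f,0)}_{\mathcal H}\le C\eps^{5/2}$. Next, drive the plant from rest with $u=-K^\circ y+u_f$. By the impulse response bound in Lemma~1, $\norm y_{L^2}\le C\norm{u_f}_{L^1}\le C\eps^2$. So $(0,u_f)$ is within $C\eps^2$ of $\mathcal V$, and
\[
\norm{\Pj(0,u_f)}_{\mathcal H}^2=\norm{(0,u_f)}_{\mathcal H}^2+O(\eps^4).
\]
The cross term between the two projections is $O(\eps^{5/2}\eps^{3/2})$. We conclude that
\begin{equation}\label{l1}
\Loss_{K^\circ}(x_0)=\eps^3\Lambda(x_0)+O(\eps^4).
\end{equation}

\noindent\textit{Step 3: Nearby gains.} The difference $w'=w_K-w_{K^\circ}$ is the response from rest to $u=-K^\circ y+v$ with $v=-(K-K^\circ)y_K$. For small $\kappa$, Lemma~1 gives $w'\in\mathcal V$ and $|w'(t)|\le C\kappa e^{-ct}$. Hence $\Pj w_K=\Pj w_f+w'$, and
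\[
\Loss_K(x_0)=\Loss_{K^\circ}(x_0)+2\langle w_f,w'\rangle+\norm{w'}_{\mathcal H}^2 .
\]
Here $|\langle w_f,w'\rangle|\le C\norm{w_f}_{L^1}\sup|w'|\le C\eps^2\kappa$ and $0\le\norm{w'}_{\mathcal H}^2\le C\kappa^2$. With \eqref{l1}, this proves \eqref{two}.

The identity $\Pj w_K=\Pj w_f+w'$ and \eqref{l0} also give, for every state $x=[y;z]$,
\[
\Loss_K(x)\le C\eps^3|z-L^\circ y|^2+C\kappa^2|x|^2 .
\]
Along the trajectory under $K$, equation \eqref{tri} for the gain $K^\circ$ and the above $v$ gives $|z(t)-L^\circ y(t)|\le Me^{-t/(2\eps)}|\eta_0|+C\kappa$. Since $|x(t)|\le C$, this proves \eqref{togo}.

\medskip\noindent\textit{Step 4: Arbitrary gains.} Let $x_0=[\xi;L^\circ\xi]$ with $|\xi|=1$, so that now $|x_0|\le C$. We may assume that the loss is finite. The optimal trajectory is $y^*=e^{F^\circ t}\xi$, $u^*=-K^\circ y^*$, and
\[
(K-K^\circ)y^*=-(u_K-u^*)-K(y_K-y^*).
\]
By \eqref{proj}, this implies
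\[
\int_0^1|(K-K^\circ)e^{F^\circ t}\xi|^2dt\le C(1+\kappa)^2\Loss_K(x_0).
\]
Sum over an orthonormal basis of vectors $\xi$. Since $\norm{e^{-F^\circ t}}\le C$ on $[0,1]$, the sum of the left sides is at least $c\kappa^2$. Rescaling $x_0$ proves \eqref{coer}. \qed

\section{Proof of Theorem 1}

Write $\theta_k=(K_k,F_{k-1})$. Steps 2(a) and 2(b) define a map $\theta_{k+1}=\Psi(\theta_k;W)$. We regard $W$ as an element of the Banach space of bounded measurable matrix functions on $[0,h]$, with the supremum norm $\norm{\cdot}_\infty$. The coefficients of \eqref{stepa} and \eqref{stepb} are smooth in the matrices $K$, $F$ and in $W$. The pseudo-inverse is smooth on matrices of full rank. So $\Psi$ is smooth near every point at which the linear map in \eqref{stepa} is onto and the one in \eqref{stepb} is one-to-one.

\medskip\noindent\textit{Step 1: Ideal data.} Put $\hat W(\lambda)=\int_0^he^{\lambda t}\bar W(t)dt$. Bring $F$ to triangular form over $\mathbb C$, with eigenvalues $\lambda_i$. Acting on columns, the maps
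\[
G\mapsto\int_0^h\bar WGe^{-Ft}dt,\qquad X\mapsto\int_0^h\bar W^\top Xe^{Ft}dt
\]
then become block triangular, with diagonal blocks $\hat W(-\lambda_i)$ and $\hat W(\lambda_i)^\top$. The first map is therefore onto if every $\hat W(-\lambda_i)$ has rank $r+m$. The second is one-to-one if every $\hat W(\lambda_i)$ has rank $r+m$.

Let $\theta=(K,F)$ with $A_K=\bar A-\bar BK$ Hurwitz. Suppose that $\hat W$ has full rank on $-\operatorname{spec}F$ and on $\operatorname{spec}A_K$. Since $\dot{\bar Y}=\bar A\bar Y+\bar B\bar U$, the solution $G$ in \eqref{stepa} satisfies
\[
\big[\bar YGe^{-Ft}\big]_0^h=\int_0^h(\bar A\bar Y+\bar B\bar U)Ge^{-Ft}dt-\Big(\int_0^h\bar YGe^{-Ft}dt\Big)F=A_K-F .
\]
So Step 2(a) returns $A_K$. Equation \eqref{stepb}, with unknowns $(S,K_+)$, then becomes
\[
\int_0^h\begin{bmatrix}\bar Y\\ \bar U+K\bar Y\end{bmatrix}^\top
\begin{bmatrix}A_K^\top S+SA_K+Q+K^\top RK\\ \bar B^\top S-RK_+\end{bmatrix}e^{A_Kt}dt=0 .
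\]
The matrix $[\bar Y;\bar U+K\bar Y]$ is an invertible constant multiple of $\bar W$, and the Lyapunov operator of $A_K$ is invertible. So the linear map is one-to-one, and the solution is $K_+=\mathcal N(K)$. Thus
\begin{equation}\label{ideal}
\Psi(K,F;\bar W)=(\mathcal N(K),\,\bar A-\bar BK).
\end{equation}
Put $\bar\theta_k=(\bar K_k,\bar F_{k-1})$ with $\bar F_{-1}=0$, and $\bar\theta=(\bar K,\bar F)$. By Assumption~2, $\Psi$ is smooth near each $(\bar\theta_k,\bar W)$ and near $(\bar\theta,\bar W)$, and \eqref{ideal} holds near each $\bar\theta_k$ and near $\bar\theta$.

\medskip\noindent\textit{Step 2: The data are nearly ideal.} Apply Lemma~1 to \eqref{behav}, with the gain $K_0$ and the forcing $v-K_0(\tilde y-y)$. It gives $|x(t)|\le C$ on each run. The variable $\zeta=y-\eps A_{12}A_{22}^{-1}z$ satisfies $\zeta=y+O(\eps)$ and
\[
\dot\zeta=A_sy+B_su=(\bar A-\bar BK_0)\zeta+\bar Bv+O(\eps+\delta).
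\]
Comparison with the ideal run gives
\begin{equation}\label{close}
\norm{W-\bar W}_\infty\le C(\eps+\delta),\qquad \norm{W-W'}_\infty\le C\delta,
\end{equation}
where $W'$ is formed from the true $y$ and the applied $u$. The runs have fixed length, so \eqref{decay} gives $\norm{e^{\Gamma_{K_0}t}}\le Ce^{-t/\eps}$ on them. By \eqref{tri} and \eqref{omega}, at every window endpoint,
\begin{equation}\label{ends}
|z-L_{K_0}y|\le C(\omega+\delta).
\end{equation}

\noindent\textit{Step 3: Convergence and stability.} Differentiate \eqref{klein} at $K=\bar K$ in a direction $K'$. The terms containing $K'$ cancel because $R\bar K=\bar B^\top\bar P$. Hence $\bar F^\top S'+S'\bar F=0$, so $S'=0$ and $D\mathcal N(\bar K)=0$. By \eqref{ideal}, the derivative of $\Psi(\cdot;\bar W)$ at $\bar\theta$ is $(K',F')\mapsto(0,-\bar BK')$. Its operator norm is at most $1/4$ in the norm
\[
\norm{(K,F)}_*=\norm K+\frac{\norm F}{4(1+\norm{\bar B})}.
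\]
Choose a closed ball $\mathcal B$ of radius $\rho$ around $\bar\theta$ in this norm, and a ball of data around $\bar W$, with the following properties. On their product, $\Psi$ is Lipschitz in $W$ and has Lipschitz constant at most $1/2$ in $\theta$. Moreover $F$ and $\bar A-\bar BK$ are Hurwitz for $(K,F)\in\mathcal B$. By \eqref{close}, $\norm{\Psi(\bar\theta;W)-\bar\theta}_*\le\rho/2$ for small $\eps+\delta$. So $\Psi(\cdot;W)$ is a contraction of $\mathcal B$ into itself. Let $\theta_\infty$ be its fixed point.

By Kleinman's theorem there is a fixed $k_0$ with $\norm{\bar\theta_{k_0}-\bar\theta}_*\le\rho/2$. Smoothness near the finitely many points $(\bar\theta_k,\bar W)$ with $k<k_0$, together with \eqref{close}, gives $\theta_k=\bar\theta_k+O(\eps+\delta)$ for $k\le k_0$. Hence $\theta_{k_0}\in\mathcal B$ for small $\eps+\delta$. All iterates are therefore defined, and
\begin{equation}\label{geo}
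\norm{\theta_k-\theta_\infty}_*\le C2^{-k}.
\end{equation}
The matrices $F_k$ and $\bar A-\bar BK_k$ stay in a fixed compact set of Hurwitz matrices, and the $K_k$ are bounded. By Lemma~1, all $K_k$ and $K_\infty$ stabilize the plant. The matrix $P_k$ is a Lipschitz function of $(K_k,F_k)$, so it converges too. This proves (a).

\medskip\noindent\textit{Step 4: The target is almost a fixed point.} By Lemma~2, $\theta^\circ=(K^\circ,F^\circ)$ lies in $\mathcal B$ for small $\eps$. We evaluate $\Psi(\theta^\circ;W')$. In this step $Y$ and $U$ are the blocks of $W'$, the matrix $Z(t)$ holds the corresponding fast states, and $H=Z-L_{K_0}Y$. By \eqref{ends},
\[
\norm{H(0)}+\norm{H(h)}\le C(\omega+\delta).
\]

Let $G$ be the solution in \eqref{stepa} for $(K^\circ,F^\circ)$. It is bounded, since the point lies in the neighborhood chosen in Step~3, which we take small enough that both pseudo-inverses are bounded on it. Define
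\[
E=\big[YGe^{-F^\circ t}\big]_0^h,\qquad E'=\big[HGe^{-F^\circ t}\big]_0^h,\qquad \hat Z=\int_0^hZGe^{-F^\circ t}dt .
\]
Multiply the plant equations for $Y$ and $Z$ on the right by $Ge^{-F^\circ t}$ and integrate by parts. This gives
\begin{align*}
E+F^\circ&=A_{11}-B_1K^\circ+A_{12}\hat Z,\\
\eps(L_{K_0}E+E'+\hat ZF^\circ)&=A_{21}-B_2K^\circ+A_{22}\hat Z .
\end{align*}
Subtract equations \eqref{inv} for $K^\circ$, and put $D=\hat Z-L^\circ$. Then
\[
E=A_{12}D,\qquad A_{22}D=\eps(DF^\circ+L_{K_0}A_{12}D+E').
\]
Since $\norm{A_{22}^{-1}}\le M$, for small $\eps$ we get $\norm D\le C\eps\norm{E'}$. So Step 2(a) returns $F^\circ+E$ with
\[
\norm E\le C\eps(\omega+\delta).
\]

Next put $S^\circ=\Pi_1+\eps L_{K_0}^\top\Pi_2$, so that $[Y;Z]^\top\Pi=Y^\top S^\circ+\eps H^\top\Pi_2$. Integrating \eqref{adj} over the windows gives
\begin{multline*}
\big[Y^\top S^\circ e^{F^\circ t}\big]_0^h-\int_0^h(U+K^\circ Y)^\top RK^\circ e^{F^\circ t}dt
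+\int_0^hY^\top(Q+K^{\circ\top}RK^\circ)e^{F^\circ t}dt\\
=-\eps\big[H^\top\Pi_2e^{F^\circ t}\big]_0^h .
\end{multline*}
The right side is $O(\eps(\omega+\delta))$. Replacing $F^\circ$ by $F^\circ+E$ changes the left side by $O(\norm E)$. Thus $(S^\circ,K^\circ)$ satisfies \eqref{stepb} with a residual of size $O(\eps(\omega+\delta))$. The linear map has a bounded left pseudo-inverse, so the least squares solution is within the same order of $(S^\circ,K^\circ)$. Passing from $W'$ to $W$ by \eqref{close} adds $O(\delta)$. Therefore
\[
\norm{\Psi(\theta^\circ;W)-\theta^\circ}_*\le C\Delta .
\]

\noindent\textit{Step 5: Conclusion.} The contraction property gives
\[
\norm{\theta_\infty-\theta^\circ}_*\le2\norm{\Psi(\theta^\circ;W)-\theta^\circ}_*\le C\Delta .
\]
With \eqref{geo} and the Lipschitz dependence of $P_k$ on $(K_k,F_k)$, this proves (b). Part (c) is Proposition~1 with $\kappa\le C\Delta$, which is small because $\Delta\le C(\eps+\delta)$. \qed

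\section{Proof of Theorem 3}

Parts (a) and (b) use the standard device of two situations that produce the same measurements.

\medskip\noindent\textit{A fast system that imitates a delay.} Given $\tau_0>0$, let $\phi$ be the function of period $\tau_0+2$ that vanishes on $[0,\tau_0]$ and equals $1-|\tau-\tau_0-1|$ on $[\tau_0,\tau_0+2]$. The triangle function has a nonnegative Fourier transform. Hence
\[
\phi(\tau)=\sum_{j\ge0}c_j\cos\big(\sigma_j(\tau-\tau_0-1)\big),\qquad \sigma_j=\frac{2\pi j}{\tau_0+2},\quad c_j\ge0,\quad \sum_jc_j=1 .
\]
For any $\nu>0$, some partial sum $p$ satisfies $|p-\phi|\le\nu$ and $|p|\le1$ everywhere. For the retained indices, let $\Omega$ be block diagonal with the blocks $\Omega_j=\sigma_j\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Let $a$ and $b$ have the blocks $a_j=\sqrt{c_j}\,[1;0]$ and $b_j=e^{-\Omega_j(\tau_0+1)}a_j$. With $A_{22}=\Omega-I$, we have
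\[
|a|,|b|\le1,\qquad \norm{e^{A_{22}\tau}}=e^{-\tau},\qquad a^\top e^{A_{22}\tau}b=e^{-\tau}p(\tau).
\]
We use the plants
\begin{equation}\label{hard}
\dot y=u+a^\top z,\qquad \eps\dot z=A_{22}z+B_2u,\qquad B_2\in\{0,b\}.
\end{equation}

\noindent\textit{Proof of (a).} Take $\tau_0=1$, $B_2=0$ and $\nu=\min(\delta,e^{-6}/8)$. This plant belongs to $\mathcal S_\eps$. From $x_0=[0;\pm b]$ it evolves by $\dot y=u\pm f$, where $f(t)=e^{-t/\eps}p(t/\eps)$.

For the plus sign, put $g(t)=\int_t^\infty e^{t-s}f(s)ds$, and consider the trajectory under $u^*=-y^*-g$. It satisfies $\dot u^*=y^*$. For $(y,u)\in\mathcal V$ we have $\dot y=u$, so $\int_0^\infty(y^*y+u^*u)dt=[u^*y]_0^\infty=0$. Hence $u^*$ is optimal, and $-u^*$ is optimal for the minus sign. On $[0,\eps]$ we have
\[
|f|\le\nu,\qquad \eps(e^{-6}-\nu)\le g\le\eps,\qquad |y^*|\le\eps^2+\eps\nu .
\]
The lower bound on $g$ comes from the first triangle of $\phi$, on which $e^{t-s}e^{-s/\eps}\ge e^{-6}$. The bound on $y^*$ follows from $\dot y^*=-y^*-g+f$. So $|u^*|\ge\eps e^{-6}/2$ on $[0,\eps]$ for small $\eps$.

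For both initial states, let the measurement on $[0,\eps]$ be $\tilde y(t)=\int_0^tu\,ds$. Its error is at most $\eps\nu\le\delta$. A causal controller then applies the same input $u$ on $[0,\eps]$ in both cases. By \eqref{proj}, the sum of the two excess costs is at least
\[
\int_0^\eps\big(|u-u^*|^2+|u+u^*|^2\big)dt\ge2\int_0^\eps|u^*|^2dt\ge\tfrac12e^{-12}\eps^3 .
\]

\noindent\textit{Proof of (b).} Take $\tau_0=h/\eps$ and $\nu=\min(\delta/h,\,e^{-2h/\eps})$, and compare the two plants in \eqref{hard}. For $B_2=b$ we have $|B_s-1|=|\int_0^\infty e^{-\tau}p\,d\tau|\le e^{-h/\eps}+\nu\le\eps$ for small $\eps$. So both plants are in $\mathcal S_\eps$.

From rest and with $|u|\le1$, the plant with $B_2=b$ has
\[
|a^\top z(t)|\le\int_0^{h/\eps}e^{-\tau}|p(\tau)|\,d\tau\le\nu\qquad(t\le h).
\]
Under equal inputs, the two outputs therefore differ by at most $h\nu\le\delta$. An admissible measurement error makes every record of the second plant equal to the exact record of the first. The learning method then chooses the same inputs and returns the same gain for both.

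Write $F^\circ=-\mu$, where $\mu=1+O(\eps)$, and define $\beta(s)=1+\int_0^\infty a^\top e^{A_{22}\tau}B_2\,e^{\eps s\tau}d\tau$. Equations \eqref{LP} and \eqref{sys} give
\[
\mu=K^\circ\beta(\mu),\qquad \Pi_1=1/\mu,\qquad K^\circ=\Pi_1\beta(-\mu).
\]
Hence $(K^\circ)^2=\beta(-\mu)/\beta(\mu)$. For $B_2=0$ this gives $K^\circ=1$. For $B_2=b$ and small $\eps$, we have $\mu\ge1/2$, $\eps\mu\le1/2$ and $0<\beta(\mu)\le2$. Keeping only the first triangle of $\phi$,
\[
1-(K^\circ)^2=\frac{2}{\beta(\mu)}\int_0^\infty e^{-\tau}p(\tau)\sinh(\eps\mu\tau)\,d\tau
\ge\sinh(h/2)\,e^{-2-h/\eps}-2\nu\ge ce^{-h/\eps}.
\]
Since $K^\circ=1+O(\eps)$, the two target gains differ by at least $ce^{-h/\eps}$. The common output is at least half this distance from one of them.

\medskip\noindent\textit{Proof of (c).} Take $K_0=1$ and two runs from rest, each forming one window $[0,h]$. Choose $\chi$ supported in $[0,h-d]$, and choose $\psi$ by Lemma~3. For runs from rest the ideal data are linear in $v$, so scaling $v$ preserves Assumption~2. By Lemma~1, a fixed small scaling ensures $|u|\le1$ for small $\eps+\delta$. Corollary~1(ii) gives the bound. The last assertion of the theorem follows from (b), and from (c) with $d$ arbitrarily close to $h$. \qed

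\end{document}
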